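\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Optimal Control for the Noisy Kuramoto Model: a Short Fourier Proof of the Passage from the Liouville Equation to the Mean-Field Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chen, Wang and Zhidkova on identical noisy Kuramoto oscillators with controls in a ball of $L^\infty(0,T;W^{1,p}(S^1))$. The theorem says that the control problem for the $N$-particle Liouville equation has minimizers, and that their weak accumulation points are optimal for the mean-field problem. We prove it for $p\ge2$, square-integrable targets, and independent initial phases with a common square-integrable density. One elementary bound on the Fourier coefficients of the Duhamel integral gives well-posedness, lower semicontinuity of the cost, and the mean-field limit in $L^2$ with rate $N^{-1/2}$. Energy estimates, the Aubin--Lions lemma, relative entropy and large deviation estimates are not needed.
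\end{abstract}

\noindent{\small MSC: 35Q93, 35Q92, 35K55, 60K35.\\
Keywords: mean-field control, Kuramoto model, Liouville equation, Fourier series.}

\section{Introduction}

Weakly coupled oscillators often settle into a common rhythm. Examples range from flashing fireflies and heart cells to laser arrays and power grids. The standard description is the model of Kuramoto \cite{Kur}, in which each oscillator is a phase on $S^1=\mathbb{R}/2\pi\Z$ and the coupling is the sine of the phase difference. Its theory and applications are surveyed in \cite{Ace}.

For a large population one replaces the individual phases by their density, which solves a non-local equation \cite{Szn}. If the population is steered by a control, one also wants to know whether optimal controls survive this replacement. Fornasier and Solombrino \cite{FS} treated this question by $\Gamma$-convergence; see also \cite{FLOS}.

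We consider the control problem of Sinigaglia, Braghin and Berman \cite{SBB}. The density $q=q[u]$ on $[0,T]\times S^1$ solves
\begin{align}\label{mf}
\partial_tq-D\partial_\theta^2q+\partial_\theta\big((u_1+u_2w[q])\,q\big)=0,\qquad q(0)=q_0,
\end{align}
where
\begin{itemize}
\item $w[q](t,\theta)=\int_{S^1}\sin(\theta'-\theta-\alpha)\,q(t,\theta')\,d\theta'$, with a phase shift $\alpha\in\mathbb{R}$,
\item $D>0$ measures the noise,
\item $u=(u_1,u_2)$ is a pair of real functions of $(t,\theta)$, acting on the velocity and on the coupling.
\end{itemize}
Given a target $z$ and weights $\alpha_r,\alpha_t,\beta_1,\beta_2>0$, the cost of $u$ is
\begin{align}\label{cost}
\begin{split}
\cJ(u)={}&\frac{\alpha_r}{2}\int_0^T\|q(t)-z(t)\|_{L^2(S^1)}^2\,dt+\frac{\alpha_t}{2}\|q(T)-z(T)\|_{L^2(S^1)}^2\\
&+\frac12\int_0^T\!\!\int_{S^1}(\beta_1u_1^2+\beta_2u_2^2)\,d\theta\,dt .
\end{split}
\end{align}

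The particle system behind \eqref{mf} is
\begin{align}\label{sde}
d\theta_j(t)=b_j[u]\big(t,\theta(t)\big)\,dt+\sqrt{2D}\,dW_j(t),\qquad j=1,\dots,N,
\end{align}
with independent Brownian motions $W_j$, independent initial phases of density $q_0$, and drift
\begin{align*}
b_j[u](t,\theta)=u_1(t,\theta_j)+\frac{u_2(t,\theta_j)}{N}\sum_{l=1}^N\sin(\theta_l-\theta_j-\alpha).
\end{align*}
The joint law $q^N=q^N[u]$ of the phases on $(S^1)^N$ solves the Liouville equation
\begin{align}\label{liou}
\partial_tq^N-D\Delta q^N+\sum_{j=1}^N\partial_{\theta_j}\big(b_j[u]\,q^N\big)=0,\qquad q^N(0)=q_0^{\otimes N}.
\end{align}
The microscopic cost $\cJ_N(u)$ is \eqref{cost} with $q$ replaced by the first marginal $q^{N;1}[u]$ of $q^N[u]$. Both costs are minimized over $\cU^2$, where
\begin{align*}
\cU=\big\{v\in L^\infty(0,T;W^{1,p}(S^1)) : \|v\|_{L^\infty(0,T;W^{1,p}(S^1))}\le M\big\},\qquad M>0.
\end{align*}
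Weak convergence of controls always refers to $L^2((0,T)\times S^1)$. A weak or weak* accumulation point in $L^\infty(0,T;W^{1,p}(S^1))$ is also an accumulation point in this sense.

We prove the following theorem.

\begin{theorem}\label{main}
Let $2\le p\le\infty$, let $q_0\in L^2(S^1)$ be a probability density, and let $z\in L^2((0,T)\times S^1)$ and $z(T)\in L^2(S^1)$. Then for every $N$ there is $u^N\in\cU^2$ with
\begin{align*}
\cJ_N(u^N)=\min_{\cU^2}\cJ_N .
\end{align*}
Any sequence $(u^N)_{N\in\mathbb{N}}$ of such minimizers has weak accumulation points. Every such point $\overline u$ lies in $\cU^2$ and satisfies
\begin{align*}
\cJ(\overline u)=\min_{\cU^2}\cJ .
\end{align*}
Moreover, $|\min_{\cU^2}\cJ_N-\min_{\cU^2}\cJ|\le CN^{-1/2}$ with $C$ independent of $N$.
\end{theorem}

For $q_0\in H^1(S^1)$, $p>2$ and bounded $z$, the statements about minimizers are Theorem 1.1 of Chen, Wang and Zhidkova \cite{CWZ}. They prove energy estimates for the first two marginals of $q^N$, up to an $H^1$ bound on $q^{N;1}$, and apply the Aubin--Lions lemma. They obtain the mean-field limit from relative entropy and the large deviation estimate of Jabin and Wang \cite{JW}. Jung and Kim \cite{JK} carry this scheme over to spheres and close the entropy estimate with a classical mean-field limit for a regularized system. These are the only proofs we know.

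The idea of our proof and the plan of the paper are as follows. We measure a time-dependent measure by its largest Fourier coefficient, with a weight $e^{-\lambda t}$. The controls have absolutely convergent Fourier series, so multiplication by them is bounded in this norm. The Duhamel integral of a divergence gains the factor
\begin{align*}
\frac{|k|}{\lambda+D|k|^2}
\end{align*}
in the $k$-th mode. This factor is uniformly small for large $\lambda$, so both equations become contractions. It is also square summable over $k\in\Z$, so estimates in our weak norm turn into $L^2$ estimates. In \textbf{Section 2} we apply this to \eqref{liou} and show that $\cJ_N$ is weakly lower semicontinuous. In \textbf{Section 3} we observe that the empirical measure of \eqref{sde} solves the fixed point equation for $q$ up to a centered error of size $N^{-1/2}$. This gives the mean-field limit, uniformly in the control. In \textbf{Section 4} we conclude that $\cJ_N\to\cJ$ uniformly on $\cU^2$, and the theorem follows. Besides It\^o calculus and basic functional analysis, we quote only the weak existence theorem for SDEs stated in the appendix.

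The tools are known. The Duhamel formula for the empirical measure was used for the Kuramoto model by Bertini, Giacomin and Poquet \cite{BGP} and by Lu\c{c}on and Poquet \cite{LP}. Bechtold and Coppini \cite{BC} based a law of large numbers on it, in negative Sobolev spaces. Contractions in a supremum norm on Fourier coefficients go back at least to Le Jan and Sznitman \cite{LJS} and appear for mean field games in \cite{ALMN}. Xie \cite{Xie} estimates correlation functions of particle systems on the torus mode by mode, for kernels with summable Fourier coefficients; see also \cite{Four}. The exponential weight is Bielecki's \cite{Bie}, and placing the supremum over test functions outside the expectation is customary in particle filtering, see for example \cite{RvH}. Comparing $\cJ_N$ and $\cJ$ at the same control is the strategy of \cite{CWZ}. Our contribution is to combine these tools so that one estimate does all the work. The argument is specific to the circle: it does not cover the spheres of \cite{JK}, and it does not give the entropy bound on the joint law obtained in \cite{CWZ}.

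\section{The Control Problem for the Liouville Equation}

The assumptions of Theorem \ref{main} are in force from now on. We first fix the notation used for both equations.

For a measure $f$ on $(S^1)^n$ put $\hat f(k)=\int e^{-\ii k\cdot\theta}f(d\theta)$, $k\in\Z^n$, and likewise for distributions. Let $X_n$ be the space of families $(f(t))_{t\in[0,T]}$ of distributions on $(S^1)^n$ such that $\hat f(t,k)$ is Borel in $t$ and bounded in $(t,k)$. It is a Banach space under each of the equivalent norms
\begin{align*}
\|f\|_\lambda=\sup_{t\in[0,T],\,k\in\Z^n}e^{-\lambda t}\,\E|\hat f(t,k)|,\qquad\lambda\ge0 .
\end{align*}
The expectation is vacuous for $f\in X_n$. We include it in order to use the same formula for random $f$, whose coefficients will always be bounded and jointly measurable in $(\omega,t)$.

For a deterministic function $b(t,\theta)=\sum_lc_l(t)e^{\ii l\cdot\theta}$ put $[b]=\sup_t\sum_l|c_l(t)|$. If $[b]<\infty$, define $bf$ by
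\begin{align*}
\widehat{bf}(t,k)=\sum_lc_l(t)\hat f(t,k-l).
\end{align*}
For measures this is the usual product. By the Cauchy--Schwarz inequality, the sum $\sum_l|c_l|$ for a function on $S^1$ is at most a constant times its $H^1$ norm. Since $p\ge2$, there is $A=A(M,p)>0$ such that $[v]\le A$ for all $v\in\cU$, after we set $v=0$ on a null set of times. The quantity $[\,\cdot\,]$ is submultiplicative and $[\sin(\theta_l-\theta_j-\alpha)]\le1$. Hence
\begin{align}\label{A}
[u_1],[u_2]\le A,\qquad [\,b_j[u]\,]\le2A\qquad\text{for }u\in\cU^2 .
\end{align}

Define the Duhamel operators $K_j$ on $X_n$ by
\begin{align*}
\widehat{K_jf}(t,k)=-\ii k_j\int_0^te^{-D|k|^2(t-s)}\hat f(s,k)\,ds,
\end{align*}
and write $K=K_1$ when $n=1$. Tested against the exponentials, the equation $\partial_tf-D\Delta f+\sum_j\partial_{\theta_j}g_j=0$ becomes $f=e^{tD\Delta}f(0)+\sum_jK_jg_j$. We understand \eqref{mf} and \eqref{liou} in this form. Every weak solution in $C([0,T];L^2)$ is a solution in this sense, and we prove uniqueness in all of $X_n$. Our solutions are therefore those of \cite{CWZ}. We abbreviate $h(t)=e^{tD\partial_\theta^2}q_0$.

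\begin{lemma}\label{heat}
For deterministic or random $f$ and deterministic $b$,
\begin{align}\label{gain}
\|bf\|_\lambda\le[b]\,\|f\|_\lambda\quad(\lambda\ge0),\qquad
\|K_jf\|_\lambda\le\frac{\|f\|_\lambda}{2\sqrt{D\lambda}}\quad(\lambda>0).
\end{align}
If $f\in X_1$, then $Kf\in C([0,T];L^2(S^1))$ and
\begin{align}\label{L2}
\sup_{t\in[0,T]}\|Kf(t)\|_{L^2}\le D^{-1}e^{\lambda T}\|f\|_\lambda\quad(\lambda\ge0).
\end{align}
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. The zero mode of $K_jf$ vanishes, and for $k\ne0$
\begin{align}\label{key}
\E|\widehat{K_jf}(t,k)|\le|k|\int_0^te^{-D|k|^2(t-s)}e^{\lambda s}\,ds\;\|f\|_\lambda\le\frac{|k|\,e^{\lambda t}}{\lambda+D|k|^2}\,\|f\|_\lambda .
\end{align}
The second bound follows from $\lambda+D|k|^2\ge2\sqrt{D\lambda}\,|k|$. For $f\in X_1$, the coefficients of $Kf$ are continuous in $t$ and at most $e^{\lambda T}\|f\|_\lambda/(D|k|)$ in modulus. Parseval's identity and $\frac1{2\pi}\sum_{k\ne0}k^{-2}=\frac\pi6<1$ give \eqref{L2}, and dominated convergence gives continuity.
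\end{proof}

\begin{lemma}\label{wellposed}
For $u\in\cU^2$, equation \eqref{liou} has a unique solution $q^N\in X_N$. It is the law of the phases in \eqref{sde} and is symmetric in $\theta_1,\dots,\theta_N$. Its first marginal belongs to $C([0,T];L^2(S^1))$, and
\begin{align}\label{margbound}
\sup_{t\in[0,T]}\|q^{N;1}(t)\|_{L^2}\le\|q_0\|_{L^2}+2A/D .
\end{align}
\end{lemma}

\begin{proof}
Extend the drift periodically to $\mathbb{R}^N$. It is bounded and Borel, so \eqref{sde} has a weak solution by Proposition \ref{weak}. For $k\in\Z^N$, It\^o's formula gives
\begin{align}\label{ito}
\begin{split}
e^{-\ii k\cdot\theta(t)}={}&e^{-D|k|^2t}e^{-\ii k\cdot\theta(0)}\\
&-\sum_{j=1}^N\ii k_j\int_0^te^{-D|k|^2(t-s)}e^{-\ii k\cdot\theta(s)}\Big(b_j[u](s,\theta(s))\,ds+\sqrt{2D}\,dW_j(s)\Big).
\end{split}
\end{align}
Taking expectations, we see that the law $q^N(t)$ of $\theta(t)$ modulo $2\pi$ satisfies
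\begin{align}\label{mild}
q^N=e^{tD\Delta}q_0^{\otimes N}+L_uq^N,\qquad L_uf:=\sum_{j=1}^NK_j\big(b_j[u]f\big).
\end{align}
By \eqref{A} and \eqref{gain},
\begin{align}\label{half}
\|L_uf\|_{\lambda_N}\le\tfrac12\|f\|_{\lambda_N}\qquad\text{for }\lambda_N=4N^2A^2/D .
\end{align}
This gives uniqueness. Relabeling the particles produces another solution, so $q^N$ is symmetric. Finally, \eqref{mild} at $k_2=\dots=k_N=0$ reads $q^{N;1}=h+Kg$, where $g$ is the first marginal of $b_1[u]q^N$. Since $\|g\|_0\le2A$, the last claims follow from \eqref{L2}.
\end{proof}

We can now solve the microscopic problem.

\begin{proposition}\label{lsc}
The set $\cU^2$ is compact and metrizable in the weak topology. For each $N$, the functional $\cJ_N$ is weakly lower semicontinuous on $\cU^2$, and hence attains its minimum there.
\end{proposition}

\begin{proof}
The set $\cU$ is convex and bounded in the separable Hilbert space $L^2((0,T)\times S^1)$. It is also closed, because a convergent sequence has a subsequence converging in $L^2(S^1)$ for almost every $t$, and closed balls of $W^{1,p}(S^1)$ are closed in $L^2(S^1)$. This proves the first claim.

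Let $u^m\rightharpoonup u$ in $\cU^2$, and put $f^m=q^N[u^m]$ and $f=q^N[u]$. Since $L_u$ is linear in $u$, \eqref{mild} gives
\begin{align*}
f^m-f=L_{u^m}(f^m-f)+r^m,\qquad r^m:=L_{u^m-u}f .
\end{align*}
By \eqref{half}, $\|f^m-f\|_{\lambda_N}\le2\|r^m\|_0$. We show that the right-hand side tends to zero.

Every one-particle marginal of $f$ equals $q^{N;1}[u]$. For fixed $(t,k)$ and any pair $v=(v_1,v_2)$ of square-integrable functions we therefore have
\begin{align*}
|\widehat{L_vf}(t,k)|\le N|k|\int_0^T\!\!\int_{S^1}(|v_1|+|v_2|)\,q^{N;1}[u]\,d\theta\,ds .
\end{align*}
By \eqref{margbound}, $v\mapsto\widehat{L_vf}(t,k)$ is thus a bounded linear functional on $L^2((0,T)\times S^1)^2$. Hence $\hat r^m(t,k)\to0$ for every $(t,k)$. Next, $\hat r^m(t,0)=0$ and $\|b_j[u^m-u]f\|_0\le4A$. For $k\ne0$, \eqref{key} and differentiation of the Duhamel integral give
\begin{align*}
|\hat r^m(t,k)|\le\frac{4NA}{D|k|},\qquad
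|\partial_t\hat r^m(t,k)|\le D|k|^2|\hat r^m(t,k)|+4NA|k|\le8NA|k| .
\end{align*}
The high modes are therefore small uniformly in $m$. Each of the finitely many remaining modes is Lipschitz in $t$ uniformly in $m$, so it converges uniformly in $t$. Hence $\|r^m\|_0\to0$.

In particular, for every $t\in[0,T]$, each Fourier coefficient of $q^{N;1}[u^m](t)$ converges to that of $q^{N;1}[u](t)$. By Parseval's identity and Fatou's lemma, the two tracking terms of $\cJ_N$ are lower semicontinuous along $(u^m)$. The control term is the square of a Hilbert norm, so it is weakly lower semicontinuous as well.
\end{proof}

\section{The Mean-Field Limit, Uniformly in the Controls}

Fix $u\in\cU^2$. We first write \eqref{mf} as a fixed point problem. For $f\in X_1$, expanding the sine gives
\begin{align}\label{sine}
\widehat{w[f]f}(t,k)=\frac1{2\ii}\Big(e^{-\ii\alpha}\hat f(t,-1)\hat f(t,k+1)-e^{\ii\alpha}\hat f(t,1)\hat f(t,k-1)\Big).
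\end{align}
Define $Q(f)\in X_1$ by the right-hand side of \eqref{sine}, with each of the four coefficients of $f$ replaced by its nearest point in the closed unit disc. Put
\begin{align*}
F(f)=u_1f+u_2Q(f),\qquad\Phi(f)=h+KF(f).
\end{align*}
The Fourier coefficients of a probability measure lie in the unit disc. So if $f(t)$ is a probability measure for every $t$, then $F(f)=(u_1+u_2w[f])f$, and $f=\Phi(f)$ is exactly \eqref{mf}.

\begin{lemma}\label{contraction}
Let $\lambda=9A^2/D$. For deterministic or random $f$ and $g$,
\begin{align*}
\|F(f)-F(g)\|_\lambda\le3A\|f-g\|_\lambda,\qquad\|\Phi(f)-\Phi(g)\|_\lambda\le\tfrac12\|f-g\|_\lambda .
\end{align*}
\end{lemma}

\begin{proof}
The projection onto the disc is $1$-Lipschitz, and $|ab-a'b'|\le|a-a'|+|b-b'|$ for points of the disc. Hence $\|Q(f)-Q(g)\|_\lambda\le2\|f-g\|_\lambda$. Now apply \eqref{A} and \eqref{gain}.
\end{proof}

\begin{proposition}\label{limit}
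For $u\in\cU^2$, equation \eqref{mf} has a unique solution $q\in X_1$. It belongs to $C([0,T];L^2(S^1))$, each $q(t)$ is a probability density, and for every $N\ge1$
\begin{align}\label{rate}
\sup_{t\in[0,T]}\|q^{N;1}(t)-q(t)\|_{L^2}\le\frac{6A}{D}\,e^{9A^2T/D}\,\frac1{\sqrt N}.
\end{align}
\end{proposition}

We compare the empirical measure with the fixed point of $\Phi$. Averaging then removes the noise, and what remains is a Duhamel integral, to which \eqref{L2} applies. The same comparison shows that the truncation in $Q$ is inactive.

\begin{proof}
Let $\lambda=9A^2/D$, and let $q\in X_1$ be the fixed point of $\Phi$ given by Banach's theorem. Let $\mu^N(t)=\frac1N\sum_j\delta_{\theta_j(t)}$ be the empirical measure of \eqref{sde}. The drift of the $j$-th particle is $u_1+u_2w[\mu^N]$, evaluated at $(t,\theta_j(t))$. Apply \eqref{ito} to $e^{-\ii k\theta_j(t)}$, $k\in\Z$, and average over $j$. This gives
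\begin{align}\label{approx}
\mu^N=\Phi(\mu^N)+\xi,
\end{align}
where
\begin{align*}
\hat\xi(t,k)=\frac1N\sum_{j=1}^N\bigg(e^{-Dk^2t}\big(e^{-\ii k\theta_j(0)}-\hat q_0(k)\big)-\ii k\sqrt{2D}\int_0^te^{-Dk^2(t-s)}e^{-\ii k\theta_j(s)}\,dW_j(s)\bigg).
\end{align*}
The $2N$ terms in this sum are centered. They are also pairwise orthogonal, since the initial phases and the Brownian motions are independent. By the It\^o isometry,
\begin{align*}
\E|\hat\xi(t,k)|^2\le\frac1N\bigg(e^{-2Dk^2t}+2Dk^2\int_0^te^{-2Dk^2(t-s)}\,ds\bigg)=\frac1N .
\end{align*}
Subtracting $q=\Phi(q)$ from \eqref{approx} and using Lemma \ref{contraction}, we obtain
\begin{align*}
\|\mu^N-q\|_\lambda\le\tfrac12\|\mu^N-q\|_\lambda+N^{-1/2}.
\end{align*}
The norm is finite, so $\|\mu^N-q\|_\lambda\le2N^{-1/2}$. Now take expectations in \eqref{approx}. We have $\E\xi=0$, and $\E\mu^N=q^{N;1}$ by symmetry. Therefore
\begin{align*}
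q^{N;1}-q=K\,\E\big(F(\mu^N)-F(q)\big),\qquad\big\|\E\big(F(\mu^N)-F(q)\big)\big\|_\lambda\le6AN^{-1/2}.
\end{align*}
By \eqref{L2}, this proves \eqref{rate} and $q\in C([0,T];L^2(S^1))$.

As an $L^2$ limit of probability densities, $q(t)$ is a probability density. Hence $q$ solves \eqref{mf}. For uniqueness, let $f,g\in X_1$ be two solutions with $\|f\|_0,\|g\|_0\le R$. By \eqref{sine} and \eqref{gain}, for every $\lambda'>0$,
\begin{align*}
\|f-g\|_{\lambda'}\le\frac{(1+2R)A}{2\sqrt{D\lambda'}}\,\|f-g\|_{\lambda'} .
\end{align*}
Taking $\lambda'$ large gives $f=g$.
\end{proof}

\section{Proof of the Main Result}

The constant in \eqref{rate} does not depend on the control, so the costs converge uniformly.

\begin{lemma}\label{uniform}
There is a constant $C$, independent of $N$, such that
\begin{align*}
\varepsilon_N:=\sup_{u\in\cU^2}|\cJ_N(u)-\cJ(u)|\le CN^{-1/2}.
\end{align*}
\end{lemma}

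\begin{proof}
The control terms cancel. By \eqref{rate}, the bound \eqref{margbound} holds for $q$ as well. Hence, for $t=T$ and for almost every $t$,
\begin{align*}
&\Big|\|q^{N;1}(t)-z(t)\|_{L^2}^2-\|q(t)-z(t)\|_{L^2}^2\Big|\\
&\qquad\le2\big(\|q_0\|_{L^2}+2A/D+\|z(t)\|_{L^2}\big)\,\|q^{N;1}(t)-q(t)\|_{L^2}.
\end{align*}
The claim follows from \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{lsc}, minimizers $u^N$ exist and have weak accumulation points. Each such point $\overline u$ lies in $\cU^2$ and is the weak limit of a subsequence $(u^{N_m})$. The functional $\cJ$ is weakly lower semicontinuous on $\cU^2$, because it is the uniform limit of the weakly lower semicontinuous functionals $\cJ_N$. For every $v\in\cU^2$,
\begin{align*}
\cJ(u^N)\le\cJ_N(u^N)+\varepsilon_N\le\cJ_N(v)+\varepsilon_N\le\cJ(v)+2\varepsilon_N .
\end{align*}
Therefore $\cJ(\overline u)\le\liminf_m\cJ(u^{N_m})\le\cJ(v)$, and $\overline u$ minimizes $\cJ$. The minimal values of $\cJ_N$ and $\cJ$ differ by at most $\varepsilon_N\le CN^{-1/2}$.
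\end{proof}

\appendix

\section{Appendix}

The following textbook consequence of Girsanov's theorem is used in Lemma \ref{wellposed}. It is the case of bounded drift in \cite[Chapter 5, Proposition 3.6]{KS}, after rescaling by $\sigma$.

\begin{proposition}\label{weak}
Let $b:[0,T]\times\mathbb{R}^N\to\mathbb{R}^N$ be bounded and Borel, let $\sigma>0$, and let $\nu$ be a probability measure on $\mathbb{R}^N$. Then some filtered probability space carries an $N$-dimensional Brownian motion $W$ with respect to the filtration and a continuous adapted process $Y$ such that $Y(0)$ has law $\nu$ and
\begin{align*}
Y(t)=Y(0)+\int_0^tb(s,Y(s))\,ds+\sigma W(t),\qquad0\le t\le T .
\end{align*}
\end{proposition}

\end{document}
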